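\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert_\infty}
\newcommand{\Fh}{\widehat{f_{ES}^{-1}}}
\newcommand{\tod}{\xrightarrow[m\to\infty]{\mathbf{D}}}
\newcommand{\toas}{\xrightarrow[m,n\to\infty]{a.s.}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{An elementary proof of the limit theorem\\
for the structural expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structural expectation is a mean pattern for randomly warped curves.
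Dupuy, Loubes and Maza proved that the empirical estimator of its inverse is
uniformly consistent and asymptotically Gaussian. We give a one-page proof
of this theorem which needs neither chaining nor a law of large numbers in
Banach spaces. Tightness follows from the Cauchy--Schwarz inequality and the
additivity of variances. The proof uses only one of the two original
regularity assumptions and yields an explicit risk bound. A second short
argument removes the remaining assumption. We also treat the estimators of
the individual warping functions, whose central limit theorem needs a
correction.
\end{abstract}

{\small\noindent\textbf{Subject Class. MSC}: 62G05, 62G20, 60F17.}

\section{Statistical model for randomly warped curves}\label{s_model}

When the same phenomenon is recorded on several individuals, its features
seldom occur at the same times, and a pointwise average of the curves blurs
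them. Curve registration looks for a mean pattern which respects these
differences of timing; see \cite{RS}. For increasing curves, a natural answer
is to average the inverse functions. This leads to the structural
expectation, introduced by Maza \cite{Maza} and by Dupuy, Loubes and Maza
\cite{DLM}.

\medskip
The main result of \cite{DLM}, its Theorem~2.1, is a uniform strong law and a
functional central limit theorem for this average. The first is deduced there
from the law of large numbers in separable Banach spaces. The second is
deduced from Kolmogorov's moment criterion \cite[Example~2.2.12]{VW}, which
is proved by chaining; see \cite{KU} for a general form of this method.
Another route is the central limit theorem for monotone processes
\cite[Example~2.11.16]{VW}, which rests on chaining with brackets. Limit
theorems for related registration procedures are given in \cite{PZ,CP}.

\medskip
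In this work, we observe that the moment assumption of \cite{DLM} makes
chaining unnecessary. Kolmogorov's criterion is designed for increments with
variance of order $|t-s|^{1+\beta}$, for any $\beta>0$, and so it adds up
estimates over all scales. Here the order is $|t-s|^2$. For this exponent, a
single sum of squared increments controls the oscillations of a path, and its
expectation does not depend on the number of curves.

The ingredients are classical. The inequality we use is the discrete form of
the embedding of the Sobolev space $H^1$ into the H\"older space of exponent
$1/2$, and the sums in it go back to F.~Riesz. For Sobolev methods in the
study of sample paths, see \cite{Schilling,Scheuerer}. Consistency is obtained
by the usual Glivenko--Cantelli argument, and we pass from continuous to
discrete observations as in \cite{DLM}. Our contribution is to show that
these few steps, each proved in full below, give the whole theorem.

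\medskip
Let us describe the model. Let $H$ be a random element of
$\mathcal C([a,b])$ such that, almost surely,
\begin{itemize}
\item[i)] $H$ is strictly increasing,
\item[ii)] $H(a)=a$ and $H(b)=b$.
\end{itemize}
Let $h_1,h_2,\dots$ be independent copies of $H$, and let
$f:[a,b]\to\mathbb R$ be an unknown pattern. The curves are
$f_i=f\circ h_i^{-1}$ and the data are
\[
Y_{ij}=f_i(t_{ij}),\qquad i=1,\dots,m,\quad j=1,\dots,n.
\]
The times $t_{ij}$ are equidistant in \cite{DLM}. We only require that, for
some constant $c$, the gaps between consecutive points of
$a\leq t_{i1}<\dots<t_{in}\leq b$ be at most $c/n$. Put
\[
\ell=b-a,\qquad \phi(t)=\E H(t),\qquad r(s,t)=\cov(H(s),H(t)).
\]
The function $\phi$ is strictly increasing, fixes $a$ and $b$, and is
continuous by dominated convergence. The \emph{structural expectation} is
$f_{ES}=f\circ\phi^{-1}$.

\medskip
Section~\ref{s_results} states the main theorem and two corollaries.
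Section~\ref{s_ext} contains extensions. The proofs for
Section~\ref{s_results} are in Appendix~\ref{s_proofs}. The complete proof of
the main theorem consists of Section~\ref{ss_cont} and the first proof of
Section~\ref{ss_disc}, and does not use Section~\ref{s_ext}.

\section{Theoretical study: limit theorems for a strictly increasing pattern}
\label{s_results}

As in \cite{DLM}, let $f$ be an increasing bijection from $[a,b]$ onto
$[f(a),f(b)]$. Then $f$ and $f^{-1}$ are continuous, and
\[
f_i^{-1}=h_i\circ f^{-1},\qquad f_{ES}^{-1}=\phi\circ f^{-1}.
\]
Limits as $m,n\to\infty$ are joint limits, with no relation between $m$ and
$n$. Convergence in distribution is understood in the space of bounded
functions with the uniform norm \cite[Chapter~18]{V}. We write
$\omega(g,\delta)=\sup_{|t-s|\leq\delta}|g(t)-g(s)|$.

\paragraph{Assumptions.} Three regularity conditions appear in \cite{DLM}.
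\begin{itemize}
\item[(A1)] $\var(H(t)-H(s))\leq C_1|t-s|^2$ for all $s,t\in[a,b]$.
\item[(A2)] $|f^{-1}(y)-f^{-1}(z)|^2\leq C_2|y-z|^2$ for all
$y,z\in[f(a),f(b)]$.
\item[(A3)] $|H^{-1}(t)-H^{-1}(s)|^2\leq C_3|t-s|^2$ for all $s,t\in[a,b]$.
\end{itemize}
Here $C_1,C_2,C_3$ are non random constants. In \cite{DLM} the range in (A1)
is printed as $[f(a),f(b)]$, but the condition is applied on $[a,b]$, the
domain of $H$.

\subsection{Estimating the structural expectation}

For $y\in[f(a),f(b)]$, let $T_i(y)$ be the time $t_{ij}$ which minimizes
$|Y_{ij}-y|$, say the later one in case of a tie. The estimator of
$f_{ES}^{-1}$ is
\[
\Fh(y)=\frac1m\sum_{i=1}^mT_i(y).
\]

\begin{theorem}[Consistency and asymptotic normality]\label{t_main}
We have
\[
\norm{\Fh-f_{ES}^{-1}}\toas0.
\]
If (A1) holds and $n=n(m)$ satisfies $n/\sqrt m\to\infty$, then
\[
\sqrt m\left(\Fh-f_{ES}^{-1}\right)\tod G,
\]
where $G$ is a continuous centered Gaussian process with
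\[
\cov(G(y),G(z))=r\left(f^{-1}(y),f^{-1}(z)\right).
\]
\end{theorem}

This contains \cite[Theorem~2.1]{DLM}, whose second part also assumes (A2)
and takes $n=m^{1/2+\alpha}$ with $\alpha>0$. Under (A1), the proof gives in
addition, for all $m$ and $n$,
\begin{equation}\label{e_risk}
\left(\E\norm{\Fh-f_{ES}^{-1}}^2\right)^{1/2}
\leq\ell\sqrt{\frac{C_1}{m}}+\frac cn.
\end{equation}

The function $\Fh$ is a nondecreasing step function. Let $v_1<\dots<v_K$ be
its jump points, put $v_0=f(a)$ and $v_{K+1}=f(b)$, and let $u_k$ be its value
on $(v_k,v_{k+1})$. The estimator $\widehat{f_{ES}}$ interpolates linearly
the points $(u_k,v_k)$, $0\leq k\leq K$. If $[u_0,u_K]$ is smaller than
$[a,b]$, we extend it by its end values. We recover
\cite[Theorem~2.2]{DLM}.

\begin{corollary}\label{c_f}
We have $\norm{\widehat{f_{ES}}-f_{ES}}\toas0$.
\end{corollary}

\subsection{Estimating an individual warping function}

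Fix an index $i_0$, and let $\tau_n(t)$ be the time $t_{i_0j}$ nearest to
$t$. The function $\psi=\phi\circ h_{i_0}^{-1}$ is estimated in \cite{DLM} by
\[
\widehat\psi(t)=\frac1{m-1}\sum_{i\leq m,\ i\neq i_0}
T_i\bigl(f_{i_0}(\tau_n(t))\bigr).
\]

\begin{corollary}\label{c_h}
We have $\Vert\widehat\psi-\psi\Vert_\infty\toas0$. If (A1) holds and
$n/\sqrt m\to\infty$, then, conditionally on $h_{i_0}$,
\begin{equation}\label{e_clth}
\sqrt m\left(\widehat\psi-\psi\circ\tau_n\right)\tod Z,
\end{equation}
where $Z$ is a continuous centered Gaussian process with
\[
\cov(Z(s),Z(t))=r\left(h_{i_0}^{-1}(s),h_{i_0}^{-1}(t)\right).
\]
\end{corollary}

Section~\ref{ss_round} examines when $\psi\circ\tau_n$ can be replaced by
$\psi$.

\section{Extensions}\label{s_ext}

\subsection{Dropping the moment assumption}

Assumption (A1) serves only to prove the tightness of
\begin{equation}\label{e_W}
W_m=\sqrt m\,(\bar h_m-\phi),\qquad\text{where}\quad
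\bar h_m=\frac1m\sum_{i=1}^mh_i.
\end{equation}
It follows from \cite[Example~2.11.16]{VW} that monotonicity is enough. This
too can be proved without chaining, because a continuous increasing function
has zero quadratic variation. The maximal inequality \eqref{e_max} below is
not new: Ahmed, Foo and Leder \cite[Lemma~14]{AFL} prove an $L^p$ version by
essentially the same argument.

\begin{proposition}\label{p_free}
Theorem~\ref{t_main} and Corollary~\ref{c_h} remain true without (A1).
\end{proposition}

\begin{proof}
Fix $s<t$. On $[s,t]$, put $A_i=h_i-h_i(s)$, and let $w_i=A_i(t)$. Take
independent copies $A_i'$ and independent uniform signs $\varepsilon_i$. By
Jensen's inequality and the symmetry of $A_i-A_i'$,
\[
\E\Bigl\Vert\sum_{i\leq m}(A_i-\E A_i)\Bigr\Vert_\infty^2
\leq\E\Bigl\Vert\sum_{i\leq m}\varepsilon_i(A_i-A_i')\Bigr\Vert_\infty^2
\leq4\,\E\Bigl\Vert\sum_{i\leq m}\varepsilon_iA_i\Bigr\Vert_\infty^2.
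\]
Condition on the $A_i$ and write
\[
\sum_{i\leq m}\varepsilon_iA_i(x)
=\int_0^1\sum_{i\leq m}\varepsilon_iw_i\,\mathbf 1_{\{A_i(x)>uw_i\}}\,du.
\]
For fixed $u$, the set $\{i:A_i(x)>uw_i\}$ grows with $x$. Hence the integrand
is a partial sum of the $\varepsilon_iw_i$, in an order which depends neither
on $x$ nor on the signs. Doob's inequality states that
$\E\max_{k\leq m}S_k^2\leq4\E S_m^2$ for a martingale $(S_k)$. So the squared
supremum in $x$ of the integrand has conditional mean at most
$4\sum_iw_i^2$. By Jensen's inequality in $u$, we obtain
\begin{equation}\label{e_max}
\E\sup_{s\leq x\leq t}|W_m(x)-W_m(s)|^2\leq16\,\E(H(t)-H(s))^2.
\end{equation}

Now cut $[a,b]$ into $N$ cells of length $\rho=\ell/N$, and let $\Delta_kH$
be the increment of $H$ on the $k$th cell. Two points at distance at most
$\rho$ lie in equal or adjacent cells. Thus $\omega(W_m,\rho)^2$ is at most
$9$ times the sum, over the cells, of the suprema in \eqref{e_max}. Since
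$\Delta_kH\geq0$ and $\sum_k\Delta_kH=\ell$,
\[
\sup_m\E\,\omega(W_m,\rho)^2\leq144\,\E\sum_{k=1}^N(\Delta_kH)^2
\leq144\,\ell\,\E\,\omega(H,\rho).
\]
The right side tends to $0$ with $\rho$, by dominated convergence. So
$W_m(a)=0$, and $\omega(W_m,\rho)\to0$ in probability uniformly in $m$. These
two properties imply tightness in $\mathcal C([a,b])$
\cite[Theorem~7.3]{B}. The rest of Appendix~\ref{s_proofs} applies unchanged.
\end{proof}

\subsection{Dealing with the rounding of time}\label{ss_round}

Theorem~2.5 of \cite{DLM} states \eqref{e_clth} with $\psi$ in place of
$\psi\circ\tau_n$, under (A1) and (A3), for $n=m^{1/2+\alpha}$ and every
$\alpha>0$. Its proof bounds the rounding error by a variable whose variance
tends to zero, but does not control the mean of that variable. In fact a
restriction on $\alpha$ is necessary. This does not affect the main theorem.

\begin{proposition}\label{p_round}
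Let $n=\lfloor m^{1/2+\alpha}\rfloor$.
\begin{itemize}
\item[a)] If $\alpha>1/4$ and (A1), (A3) hold, then
$\sqrt m(\widehat\psi-\psi)\tod Z$ conditionally on $h_{i_0}$, for almost
every $h_{i_0}$.
\item[b)] There is a model satisfying (A1)--(A3) in which, for every
$0<\alpha<1/4$, the sequence $\sqrt m\,\Vert\widehat\psi-\psi\Vert_\infty$
tends to infinity along a non random subsequence.
\end{itemize}
\end{proposition}

We make no claim for $\alpha=1/4$.

\begin{proof}
a) Choose $\gamma<2/3$ with $\gamma(1/2+\alpha)>1/2$. For $N=2^k$, cut
$[a,b]$ into $N$ intervals on each of which $\phi$ increases by $\ell/N$. Put
$\delta=N^{-1/\gamma}$, and take $k$ so large that $\delta\leq\ell/(2N)$. Let
$I$ be one of these intervals, and let $|\cdot|$ denote length. By (A3), the
event $|H(I)|\leq\delta$ is impossible unless $|I|^2\leq C_3\delta^2$. In that
case, since $\E|H(I)|=\ell/N$, Chebyshev's inequality and (A1) bound its
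probability by $4C_1C_3\delta^2N^2/\ell^2$. The sum over $I$ is
$O(N^{3-2/\gamma})$, which is summable in $k$.

By the Borel--Cantelli lemma, almost surely, for $k$ large all the intervals
$h_{i_0}(I)$ are longer than $\delta$. As $\psi$ increases by $\ell/N$ on each
of them, $\omega(\psi,\delta)\leq2\ell/N=2\ell\delta^\gamma$. By monotonicity
of $\omega(\psi,\cdot)$,
\[
\sqrt m\norm{\psi\circ\tau_n-\psi}\leq\sqrt m\,\omega(\psi,c/n)
=O(\sqrt m\,n^{-\gamma})\longrightarrow0,
\]
and \eqref{e_clth} gives the result.

b) Take $[a,b]=[0,1]$, $f(t)=t$ and $t_{ij}=j/n$. For $k\geq1$, put
$M_k=2^{k^2}$, and choose disjoint intervals $I_k\subset[0,1]$ of length
$2^{-k-1}/M_k$. Cut $I_k$ into $M_k^2$ equal cells, and pick one of them,
$L_k$, uniformly at random. Let $H(t)=\int_0^tp(x)\,dx$, where
\[
p=\frac12+\sum_{k\geq1}\frac{M_k^3}{M_k^2-1}\,\mathbf 1_{I_k\setminus L_k}.
\]
The $k$th term has integral $2^{-k-1}$, so $H(1)=1$. Condition (A2) is clear,
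and (A3) holds because $p\geq1/2$. Almost everywhere on $I_k$, the variable
$p(x)$ has mean $1/2+M_k$ and variance $M_k^2/(M_k^2-1)\leq4/3$. Outside the
$I_k$ it is not random. Hence
\[
\var(H(t)-H(s))\leq(t-s)\int_s^t\var p(x)\,dx\leq\tfrac43(t-s)^2,
\]
which is (A1).

Let $n=2^{k+4}M_k^3$. This value is attained for some $m$, since
$1/2+\alpha<1$. The interval $h_{i_0}(L_k)$ has length $4/n$, and $\psi$ is
affine on it with slope $1+2M_k$. It contains an open interval of length $1/n$
on which $\tau_n$, hence $\widehat\psi$, is constant. Therefore
$\Vert\widehat\psi-\psi\Vert_\infty\geq M_k/n=n^{-2/3-o(1)}$ as $k\to\infty$.
On the other hand $\sqrt m\geq n^{1/(1+2\alpha)}$, and $1/(1+2\alpha)>2/3$.
\end{proof}

\appendix
\section{Proofs and auxiliary lemmas}\label{s_proofs}

We first study the mean of the warping functions themselves, and then return
to the discrete data. Besides the strong law of large numbers in $\mathbb R$,
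the central limit theorem in $\mathbb R^d$ and the Arzel\`a--Ascoli theorem,
we use two general facts on weak convergence. The proof in \cite{DLM} also
relies on both.
\begin{itemize}
\item \emph{Prokhorov's theorem} \cite[Sections~5 and~7]{B}. Suppose that a
sequence of random elements of $\mathcal C([a,b])$ is tight and that its
finite-dimensional laws converge. Then it converges in distribution to a
random element of $\mathcal C([a,b])$ with the limiting finite-dimensional
laws.
\item \emph{Slutsky's lemma} \cite[Theorem~18.10]{V}. If $X_m\to X$ in
distribution and $\norm{X_m'-X_m}\to0$ in probability, then $X_m'\to X$ in
distribution.
\end{itemize}

\subsection{Limit theorems for the continuous model}\label{ss_cont}

Recall that $\bar h_m=m^{-1}\sum_{i\leq m}h_i$ and
$W_m=\sqrt m(\bar h_m-\phi)$. For $N\geq1$, put $\rho=\ell/N$,
$s_k=a+k\rho$ and $\Delta_kg=g(s_k)-g(s_{k-1})$.

\begin{lemma}\label{l_lln}
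Almost surely, $\norm{\bar h_m-\phi}\to0$.
\end{lemma}

\begin{proof}
Since $\bar h_m$ and $\phi$ are increasing,
\[
\norm{\bar h_m-\phi}\leq
\max_{0\leq k\leq N}|\bar h_m(s_k)-\phi(s_k)|+\omega(\phi,\rho).
\]
Almost surely, for every $N$, the maximum tends to $0$ as $m\to\infty$, by the
strong law of large numbers. Then let $N\to\infty$.
\end{proof}

\begin{lemma}\label{l_clt}
Under (A1), $W_m$ is tight in $\mathcal C([a,b])$ and converges in
distribution to a centered Gaussian process $W$ with covariance $r$.
\end{lemma}

\begin{proof}
For $g\in\mathcal C([a,b])$, put
\[
L(g)=\sup_{s<t}\frac{|g(t)-g(s)|^2}{t-s},\qquad
Q_N(g)=\frac1\rho\sum_{k=1}^N(\Delta_kg)^2.
\]
For $p<q$, the Cauchy--Schwarz inequality gives
\[
|g(s_q)-g(s_p)|^2\leq(q-p)\sum_{k=p+1}^q(\Delta_kg)^2
\leq(s_q-s_p)\,Q_N(g).
\]
Any $s<t$ are limits of grid points as $N\to\infty$, so
$L(g)\leq\liminf_NQ_N(g)$. Since the $h_i$ are i.i.d., (A1) gives
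\[
\E\,Q_N(W_m)=\frac1\rho\sum_{k=1}^N\var(\Delta_kH)\leq C_1N\rho=C_1\ell.
\]
By Fatou's lemma,
\begin{equation}\label{e_key}
\E\,L(W_m)\leq C_1\ell\qquad\text{for all }m.
\end{equation}
The set $K_R=\{g:g(a)=0,\ L(g)\leq R\}$ is closed, bounded and
equicontinuous, hence compact. As $W_m(a)=0$, Markov's inequality gives
$\Prob(W_m\notin K_R)\leq C_1\ell/R$. So $(W_m)$ is tight. By the central
limit theorem in $\mathbb R^d$, its finite-dimensional laws converge to the
centered Gaussian laws with covariance $r$. Prokhorov's theorem concludes the
proof.
\end{proof}

\subsection{Proofs for the discretized model}\label{ss_disc}

\begin{proof}[Proof of Theorem~\ref{t_main}]
No time $t_{ij}$ lies strictly between $T_i(y)$ and $f_i^{-1}(y)$. Indeed,
$f_i$ is strictly increasing, so $Y_{ij}$ would be closer to $y$ than
$f_i(T_i(y))$ is. Therefore
\begin{equation}\label{e_grid}
\norm{T_i-h_i\circ f^{-1}}\leq\frac cn.
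\end{equation}
Averaging over $i$, we get
\begin{equation}\label{e_dec}
\Fh-f_{ES}^{-1}=(\bar h_m-\phi)\circ f^{-1}+R_{m,n},
\qquad\norm{R_{m,n}}\leq\frac cn.
\end{equation}
The first term does not depend on $n$, so consistency follows from
Lemma~\ref{l_lln}.

The map $g\mapsto g\circ f^{-1}$ is an isometry for the uniform norms. Hence,
by Lemma~\ref{l_clt}, $W_m\circ f^{-1}$ converges in distribution to
$G=W\circ f^{-1}$. This process is continuous, centered and Gaussian, with the
stated covariance. Since $\sqrt m\norm{R_{m,n}}\leq c\sqrt m/n\to0$, the
second assertion follows from \eqref{e_dec} and Slutsky's lemma.
\end{proof}

The bound \eqref{e_risk} follows from \eqref{e_key}, \eqref{e_dec} and
$\norm{W_m}^2\leq\ell\,L(W_m)$.

\begin{proof}[Proof of Corollary~\ref{c_f}]
Write $F=f_{ES}^{-1}$ and $\eta=\Vert\Fh-F\Vert_\infty$. By continuity,
$|F-u_k|\leq\eta$ on the closed interval $[v_k,v_{k+1}]$. In particular,
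\[
u_{k+1}-u_k\leq2\eta,\qquad u_0-a\leq\eta,\qquad b-u_K\leq\eta.
\]
So for every $t\in[a,b]$ there is a $k$ with $|t-u_k|\leq2\eta$ and
$\widehat{f_{ES}}(t)\in[v_k,v_{k+1}]$. It follows that
$|F(\widehat{f_{ES}}(t))-t|\leq3\eta$. Applying $f_{ES}$, we obtain
\[
\norm{\widehat{f_{ES}}-f_{ES}}\leq\omega(f_{ES},3\eta),
\]
which tends to $0$ almost surely by Theorem~\ref{t_main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c_h}]
Put
\[
V_m=\sqrt m\,\Bigl(\frac1{m-1}\sum_{i\leq m,\ i\neq i_0}h_i-\phi\Bigr)
\circ h_{i_0}^{-1}.
\]
Since $f^{-1}\circ f_{i_0}=h_{i_0}^{-1}$, inequality \eqref{e_grid} gives
\[
\norm{\widehat\psi-\psi\circ\tau_n-m^{-1/2}\,V_m\circ\tau_n}\leq\frac cn.
\]
By Lemma~\ref{l_lln}, $m^{-1/2}\norm{V_m}\to0$ almost surely. Also
$\norm{\psi\circ\tau_n-\psi}\leq\omega(\psi,c/n)\to0$. This proves
consistency.

Now condition on $h_{i_0}$, which is independent of the other $h_i$. By
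Lemma~\ref{l_clt}, $V_m$ is tight in $\mathcal C([a,b])$ and converges in
distribution to $Z=W\circ h_{i_0}^{-1}$. Compact sets are equicontinuous, so
$\norm{V_m\circ\tau_n-V_m}\leq\omega(V_m,c/n)\to0$ in probability. Slutsky's
lemma gives \eqref{e_clth}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFL}
A.~Ahmed, J.~Foo and K.~Leder.
A central limit theorem for the driver site frequency spectrum.
arXiv:2610.32942, 2026.

\bibitem{B}
P.~Billingsley.
\emph{Convergence of Probability Measures}, second edition. Wiley, 1999.

\bibitem{CP}
A.~Chakraborty and V.~M. Panaretos.
Functional registration and local variations: identifiability, rank, and
tuning. \emph{Bernoulli}, 27, 2021. arXiv:1702.03556.

\bibitem{DLM}
J.-F. Dupuy, J.-M. Loubes and E.~Maza.
Non parametric estimation of the structural expectation of a stochastic
increasing function. arXiv:0812.3252, 2008. All statements and numbers quoted
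refer to this version.

\bibitem{KU}
V.~Kr\"atschmer and M.~Urusov.
A general Kolmogorov--Chentsov type theorem on general metric spaces with
applications to limit theorems for Banach-valued processes.
arXiv:2107.13837, 2021.

\bibitem{Maza}
E.~Maza.
Estimation de l'esp\'erance structurelle d'une fonction al\'eatoire.
\emph{C. R. Math. Acad. Sci. Paris}, 343(8):551--554, 2006.

\bibitem{PZ}
V.~M. Panaretos and Y.~Zemel.
Amplitude and phase variation of point processes.
\emph{Ann. Statist.}, 44(2):771--812, 2016.

\bibitem{RS}
J.~O. Ramsay and B.~W. Silverman.
\emph{Functional Data Analysis}, second edition. Springer, 2005.

\bibitem{Scheuerer}
M.~Scheuerer.
Regularity of the sample paths of a general second order random field.
\emph{Stochastic Process. Appl.}, 120:1879--1897, 2010.

\bibitem{Schilling}
R.~L. Schilling.
Sobolev embedding for stochastic processes.
\emph{Expo. Math.}, 18:239--242, 2000.

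\bibitem{V}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{VW}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}
\end{document}
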